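# About the Existence of a Terminating Restricted Chase for Multi-Head Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the restricted chase terminates may depend on the order of rule applications. For multi-head linear rules, Gerlach, Larroque, Marcinkowski and Ostropolski-Nalewaja showed how to decide whether *every* fair order terminates on every instance, and that one-fact instances suffice for this purpose. We ask how much of this survives if one only wants *some* terminating order for each instance. We prove that this problem is 2ExpTime-complete for linear rules. It is hard already for heads with at most two atoms, and also for arity at most six. Under both restrictions together it is ExpTime-complete. With two-atom heads and unbounded arity, the smallest counterexample can have exponentially many facts, and the shortest terminating derivation can be triply exponential. Both bounds are tight.

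## 1 Introduction

The *chase* repairs a database that violates some existential rules by adding facts to it. If it stops, it returns a finite universal model, on which conjunctive queries can be evaluated directly (Deutsch, Nash and Remmel 2008). The *restricted* chase skips a rule application whose conclusion already holds, and such an application is called *blocked*. Which applications get blocked depends on the order of execution, and so does termination.

### 1.1 Every Order, or Some Order?

There are thus two questions to ask about a rule set. It is in $\mathrm{CT}_{\forall\forall}$ if, on each instance, every fair order terminates. It is in $\mathrm{CT}_{\forall\exists}$ if, on each instance, some fair order terminates. The second question is the relevant one for an engine that chooses its own order. For arbitrary rules, the first is $\Pi^1_1$-complete (Carral et al. 2025) and the second is $\Pi^0_2$-complete (Grahne and Onet 2018).

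*Linear* rules, which have one body atom, behave much better. Termination of the oblivious chase is PSpace-complete for them, against 2ExpTime-complete for guarded rules (Calautti, Gottlob and Pieris 2015). For linear rules with one head atom, Leclère et al. (2019) decide both of our questions, and in both cases they only examine one-fact instances. Gogacz, Marcinkowski and Pieris (2020) decide $\mathrm{CT}_{\forall\forall}$ for single-head guarded and sticky rules.

The work closest to ours is that of Gerlach et al. (2025), who decide $\mathrm{CT}_{\forall\forall}$ for multi-head linear rules. Their proof, written for two-atom heads, reduces non-termination to one infinite path growing from one fact. One may hope that $\mathrm{CT}_{\forall\exists}$ has equally simple witnesses, and that linearity makes it cheap to decide. We show that both hopes fail.

### 1.2 Blocking. Why Can It Hurt?

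Gerlach et al. stress that the facts which block an application are more capable than the facts it would have produced. For someone who is trying to terminate, this can be bad news.

**Example 1.** Consider the rules

$$
\begin{aligned}
Y(p,r,z)&\to\exists z'\; Y(p,r,z')\wedge B(p) &&(\rho_1)\\
Y(p,r,z)&\to\exists u\; Z(p,r,z,u)\wedge B(r) &&(\rho_2)\\
Z(p,r,z,u)&\to Z(p,r,r,r)\wedge Z(r,r,r,r) &&(\rho_3)\\
Z(p,r,r,u)&\to Y(r,u,u) &&(\rho_4)
\end{aligned}
$$

Start from $Y(a,b,b)$ and apply $\rho_1,\dots,\rho_4$, each to a fact just produced. This adds $Y(a,b,z)$, $B(a)$, $Z(a,b,z,u)$, $B(b)$, $Z(a,b,b,b)$, $Z(b,b,b,b)$ and $Y(b,b,b)$, and the chase stops.

Now start from $\{Y(a,b,b),B(a)\}$. Rule $\rho_1$ is blocked, so we must apply $\rho_2$ to $Y(a,b,b)$. This yields $Z(a,b,b,u)$ and $B(b)$. Rule $\rho_4$ then demands $Y(b,u,u)$, and we face the same situation with $b,u$ in place of $a,b$. No fair order terminates. ∎

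So a chase engine can be made to pay whenever a particular fact is already present. We use this to force it to construct an accepting run of an alternating Turing machine.

### 1.3 Our Contribution

Our main result is that $\mathrm{CT}_{\forall\exists}$ is 2ExpTime-hard for linear rules, even with at most two head atoms, and also with arity at most six (Theorem 3). For two-atom heads we also show that the single fact of Gerlach et al. must be replaced by exponentially many, and that even the best order may need triply exponentially many steps (Theorem 4). We prove matching upper bounds to show that these lower bounds are tight. All our bounds concern the existence of a terminating order, not $\mathrm{CT}_{\forall\forall}$.

Several tools are borrowed. Flooding goes back to Gaifman et al. (1993) and was used for the chase by Grahne and Onet (2018). Our use of it resembles the emergency brake of Krötzsch, Marx and Rudolph (2019). Summarizing a part of the chase by a finite type is standard (Calì, Gottlob and Kifer 2013), as is detecting faulty computations by conjunctive queries (Chaudhuri and Vardi 1997).

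**Organization.** Section 2 fixes the notation and Section 3 states the results. Sections 4–6 each prove one main lemma. The bounded-arity variant of the reduction is deferred to the appendix.

## 2 Preliminaries

**Rules.** A *rule* is a constant-free formula $\phi(\bar x,\bar y)\to\exists\bar z\,\Psi(\bar y,\bar z)$, where the *body* $\phi$ is one atom and the *head* $\Psi$ is a conjunction of atoms. So **all rules in this paper are linear**. The variables $\bar y$ form the *frontier*. A reader who wants exactly two head atoms, as in Gerlach et al., may write a one-atom head twice.

A *fact* is an atom over constants and nulls. An *instance* is a set of facts over the predicates of the finite rule set $\mathcal T$ at hand. Instances are finite, except for the oblivious chase in Section 5.

**Triggers.** A *trigger on* a fact $\alpha$ is a pair $(\rho,\alpha)$ such that the body of $\rho$ matches $\alpha$. It is *blocked* in $\mathbb J$ if the match, restricted to the frontier, extends to a homomorphism from the head to $\mathbb J$. It is *pending* in $\mathbb J$ if $\alpha\in\mathbb J$ and it is not blocked. *Applying* it adds its *output*, which is the instantiated head with fresh nulls for $\bar z$.

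**Derivations.** A *derivation* from $\mathbb I$ is a sequence of applications of pending triggers. It *closes* $\mathbb I$ if it is finite and leaves no trigger pending, that is, if it is a finite fair restricted derivation. In that case $\mathbb I$ is *closable*. Thus $\mathcal T\in\mathrm{CT}_{\forall\exists}$ means that every instance is closable.

To *exhaust* some rules is to apply their pending triggers until none is left. When we prescribe an application of a rule without existential variables, it is skipped if its output is already present.

If a fact $\beta\notin\mathbb I$ is first produced by a trigger on $\alpha$, then $\alpha$ is the *parent* of $\beta$, and $\beta$ is a *child* of $\alpha$. An application *descends from* $\alpha$ if its trigger is on $\alpha$ or on a descendant of $\alpha$. The following is immediate.

**Observation 2.**

1. If a fact outside $\mathbb I$ contains a term $t$, then it was first produced by the application that created $t$, or its parent contains $t$.
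2. If we delete applications from a derivation, so that each remaining one is still applied to a fact that is present, we get a derivation.

## 3 Stating the Main Theorems

**Theorem 3.** *Membership in $\mathrm{CT}_{\forall\exists}$ for sets of linear rules is 2ExpTime-complete. Hardness holds for heads with at most two atoms, and it also holds for arity at most six. For any fixed bounds $h\ge2$ on the number of head atoms and $a\ge6$ on the arity, the problem is ExpTime-complete. The same holds for deciding, given $\mathcal T$ and $\mathbb I$, whether $\mathbb I$ is closable.*

**Theorem 4.** *For each $n\ge1$ there are sets $\mathcal E_n$ and $\mathcal L_n$ of linear rules, of size polynomial in $n$ and with at most two atoms per head, such that:*

1. *the smallest instance that is not closable for $\mathcal E_n$ has exactly $2^n+1$ facts;*
2. *$\mathcal L_n\in\mathrm{CT}_{\forall\exists}$, but closing a certain one-fact instance takes at least $2^{2^{2^n}}$ steps.*

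*Conversely, every linear $\mathcal T\notin\mathrm{CT}_{\forall\exists}$ has a non-closable instance of size at most exponential in the size of $\mathcal T$. For every linear $\mathcal T$, each closable $\mathbb I$ can be closed in at most $|\mathbb I|\cdot\ell$ steps, where $\ell$ is triply exponential in the size of $\mathcal T$.*

### 3.1 Overview of the Proofs

The First Main Lemma (Section 4) is the reduction. It gives all the hardness claims and the sets $\mathcal L_n$. The Second Main Lemma (Section 5) bounds the size of a smallest non-closable instance, and the sets $\mathcal E_n$ show that this bound has the right order. The Third Main Lemma (Section 6) decides closability of one instance. Together, the last two give the upper bounds.

## 4 Rows, Fines and Floods

### 4.1 Branching Tilings

A *tiling system* $S$ consists of a width $W$, a finite set $\Theta$ of tiles, subsets $L,R\subseteq\Theta$ and $F\subseteq R$, a tile $t_{\rm in}\in L$, and relations $H,V_1,V_2\subseteq\Theta^2$.

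A *row* is a word $w_0\dots w_{W-1}$ with $w_0\in L$, $w_{W-1}\in R$ and $(w_j,w_{j+1})\in H$ for all $j<W-1$. A row $w'$ is an *$\iota$-successor* of $w$ if $(w_j,w'_j)\in V_\iota$ for all $j$. A *solution* is a finite tree labeled by rows, in which:

- the row at the root begins with $t_{\rm in}$;
- the row at each leaf ends with a tile from $F$;
- each inner node has two children, labeled by a 1-successor and a 2-successor of its row.

Existence of a solution is 2ExpTime-hard if $W=2^n$ with $n$ given in unary, and ExpTime-hard if $W$ is given in unary. This is the usual encoding of alternating machines (compare Chlebus 1986), combined with AExpSpace = 2ExpTime and APSpace = ExpTime (Chandra, Kozen and Stockmeyer 1981).

To recall it, take a machine that uses $W$ cells and has two transitions from each universal configuration. A tile records a transition, the contents of one cell before and after it, and on which side of the head the cell lies. Then $L,H,R$ ensure that a row describes one step. The relation $V_\iota$ ensures that a step starts where the previous one ended, and that it uses the $\iota$-th transition if the state is universal. Special tiles, starting with $t_{\rm in}$, spell out the initial configuration. The tiles of $F$ are those of $R$ whose transition enters an accepting state.

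**Lemma 5 (First Main Lemma).** *From $S$ one can compute in polynomial time a rule set $\mathcal T_S$ for which the following are equivalent:*

1. *$S$ has a solution.*
2. *$\mathcal T_S\in\mathrm{CT}_{\forall\exists}$.*
3. *The instance $\{\mathtt{Init}(c)\}$ is closable.*

*For $W=2^n$ we can ensure, as we prefer, at most two head atoms or arity at most six. For unary $W$ we can ensure both.*

Here we construct the rule sets with two head atoms. The remaining variant is in Appendix A. The implication $(2\Rightarrow3)$ is trivial.

### 4.2 The Rules

Throughout, $\bar s$ is the tuple of variables $(p,r,\mathbf0,\mathbf1)$. We use the same letters for the terms that replace them. Think of $r$ as the name of a row, of $p$ as the name of the previous row, and of $\mathbf 0,\mathbf1$ as two bits.

**Counters.** For $W=2^n$, a column number $j$ is a tuple of $n$ variables. We write $\min$ for $\mathbf0^n$ and $\max$ for $\mathbf1^n$. A rule that mentions $j$ and $j+1$ stands for $n$ rules. In the $i$-th of them, $j$ is $b_1\dots b_{i-1}\mathbf0\mathbf1^{n-i}$ and $j+1$ is $b_1\dots b_{i-1}\mathbf1\mathbf0^{n-i}$. For unary $W$, the number $j$ is instead a part of the predicate name, and each rule is repeated for all values of $j$.

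**Floods.** The predicate $\mathtt{Flood}$ has the largest arity $k$ of the other predicates. The *flooding rules* are:

- the rules that swap two arguments of a $\mathtt{Flood}$ atom;
- the rules that overwrite one of its arguments with another;
- $\mathtt{Flood}(x_1,\dots,x_k)\to P(x_1,\dots,x_{\mathit{ar}(P)})$ for every other predicate $P$.

We write $\mathtt{Flood}(\bar s)$ for $\mathtt{Flood}(p,r,\mathbf0,\mathbf1,\dots,\mathbf1)$. A tuple of terms is *flooded* if all facts over these terms are present. Swaps and overwrites generate all maps from $\{1,\dots,k\}$ to itself, so exhausting the flooding rules floods the tuple of every $\mathtt{Flood}$ fact. Note that **a trigger whose frontier terms all lie in one flooded tuple is blocked**.

**The frame.** The set $\mathcal T_S$ contains the flooding rules and the following ones.

$$
\begin{aligned}
\mathtt{Init}(x)&\to\exists\bar s\;\mathtt{Row}_0(\bar s)\wedge\mathtt{Link}(x,r) &&&&(1)\\
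\mathtt{Fee}(x,x,u)&\to\mathtt{Init}(u) &&&&(2)\\
\mathtt{End}_t(\bar s)&\to\mathtt{Flood}(\bar s) && t\in F&&(3)\\
\mathtt{End}_t(\bar s)&\to\exists r_1r_2\;\mathtt{Fork}(\bar s,r_1,r_2) && t\in R&&(4)\\
\mathtt{Fork}(\bar s,r_1,r_2)&\to\mathtt{Row}_1(r,r_1,\mathbf0,\mathbf1)\wedge\mathtt{Row}_2(r,r_2,\mathbf0,\mathbf1) &&&&(5)\\
\mathtt{Fork}(\bar s,r_1,r_2)&\to\mathtt{Flood}(\bar s) &&&&(6)\\
P(\bar s,\bar x)&\to\exists u\;\mathtt{Flood}(\bar s)\wedge\mathtt{Init}(u) &&&&(7)
\end{aligned}
$$

In (7), $P$ ranges over the *control predicates*. These are all predicates other than $\mathtt{Flood}$, above or below, whose arguments we write starting with $\bar s$.

A fact $\mathtt{Row}_\iota(\bar s)$ entails $\mathtt{Flood}(\bar s)$, so the chase must produce this flood somehow. It can do so for free by (3), at the price of two new rows by (4) and (6), or at the price of starting all over by (7).

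**Tests.** Let $\bar v$ begin with $\bar s$, and let $\Phi$ be a conjunction of atoms over $\bar v$ and new variables $z,\bar y$. The *test* $P(\bar v)\xrightarrow{\neg\Phi}P'(\bar v)$ stands for three rules, with private control predicates $X$ and $Y$:

$$
\begin{aligned}
P(\bar v)&\to X(\bar v)\wedge Y(\bar v,r) &&(\mathrm T1)\\
X(\bar v)&\to\exists z\bar y\;Y(\bar v,z)\wedge\Phi &&(\mathrm T2)\\
Y(\bar v,z)&\to\exists u\;P'(\bar v)\wedge\mathtt{Fee}(r,z,u) &&(\mathrm T3)
\end{aligned}
$$

If $\Phi$ holds with $z=r$, then (T2) is blocked. One can still reach $P'(\bar v)$ from $Y(\bar v,r)$, but this produces $\mathtt{Fee}(r,r,u)$ and so, by (2), a new start.

**Rows.** Put $L_0=\{t_{\rm in}\}$ and $L_1=L_2=L$. For a tile $t$, let $(\iota_1,t_1),\dots,(\iota_{k_t},t_{k_t})$ list the pairs in $\{1,2\}\times\Theta$ with $(t,t_i)\notin V_{\iota_i}$. For $\iota\in\{0,1,2\}$ we add:

$$
\begin{aligned}
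\mathtt{Row}_\iota(\bar s)&\to\mathtt{Cell}_{\iota,t}(\bar s,\min) && t\in L_\iota &&(\mathrm A1)\\
\mathtt{Cell}_{\iota,t}(\bar s,j)&\xrightarrow{\neg\mathtt{No}_{\iota,t}(p,j)}\mathtt{Put}^0_{\iota,t}(\bar s,j) &&&&(\mathrm A2)\\
\mathtt{Put}^{i-1}_{\iota,t}(\bar s,j)&\to\mathtt{Put}^{i}_{\iota,t}(\bar s,j)\wedge\mathtt{No}_{\iota_i,t_i}(r,j) && 1\le i\le k_t &&(\mathrm A3)\\
\mathtt{Put}^{k_t}_{\iota,t}(\bar s,j)&\to\mathtt{Cell}_{\iota,t'}(\bar s,j+1) && (t,t')\in H &&(\mathrm A4)\\
\mathtt{Put}^{k_t}_{\iota,t}(\bar s,\max)&\to\mathtt{End}_t(\bar s) && t\in R &&(\mathrm A5)
\end{aligned}
$$

The fact $\mathtt{No}_{\iota,t}(r,j)$ forbids tile $t$ in column $j$ of the $\iota$-successor of row $r$. This completes $\mathcal T_S$. It has polynomial size and at most two atoms per head. For unary $W$ its arity is six.

### 4.3 Proof of Lemma 5. From a Solution to Derivations

We prove $(1\Rightarrow2)$. Fix a solution and an arbitrary instance $\mathbb I$.

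**Step 1: only rule (1) is left.** First exhaust (5), (7) and the flooding rules. This stops, because new nulls occur only in $\mathtt{Init}$ facts. Now the tuple $\bar s$ of every control fact is flooded.

Next exhaust all rules except (1). As long as these tuples are flooded, the triggers of (3), (4), (6) and (7) are blocked, so no new $\mathtt{Fork}$ or $\mathtt{Flood}$ fact appears. The rules (A1)–(A5) keep $\bar s$ unchanged. Hence the tuples of all control facts remain flooded.

This second phase also stops. Only (T2) and (T3) create nulls, and these nulls only reach the last position of a $Y$-fact and the predicates $\mathtt{Fee}$ and $\mathtt{Init}$. So there are finitely many $X$-facts, hence finitely many $Y$-facts, hence finitely many nulls. At the end, all pending triggers belong to rule (1).

**Step 2: one pending trigger fewer.** Apply a pending trigger of (1). This gives $\mathtt{Row}_0(\bar s)$ on four fresh terms.

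Traverse the solution top-down. At a node labeled $w$ we hold a fact $\mathtt{Row}_\iota(\bar s)$. We go from it to $\mathtt{End}_t(\bar s)$ by (A1)–(A5), choosing tile $w_j$ in column $j$. In each test we apply (T1), then (T2), and then (T3) to the fact produced by (T2). At an inner node we continue with (4) and (5), which provide the $\mathtt{Row}$ facts for its children. We apply no rule that produces $\mathtt{Flood}$ yet.

The triggers with existential variables are pending when we need them:

- For (T3), no $\mathtt{Fee}$ fact contains the fresh $z$.
- For (4), no $\mathtt{Fork}$ fact begins with $\bar s$.
- For (T2), the fact $\mathtt{No}_{\iota,w_j}(p,j)$ is absent. Only one test concerns these $\iota$, $p$ and $j$, so the fact could only have been produced by (A3) at the parent node. The root has no parent, and at any other node $w$ is an $\iota$-successor of the parent's row.

After the traversal, apply (3) at the leaves and (6) at the inner nodes, and exhaust the flooding rules. The tuple $\bar s$ of every node is now flooded. The new facts that do not lie within one such tuple have the forms
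$$\mathtt{Link}(x,r),\qquad \mathtt{Fee}(r,z,u)\text{ with }z\ne r,\qquad Y(\bar v,z),\qquad \mathtt{Fork}(\bar s,r_1,r_2).$$
The first two match no body. On the last two, (T3), (5) and (6) have been applied, and (7) is blocked by the flood. So no new fact carries a pending trigger.

Repeating Step 2 finitely many times closes $\mathbb I$. ∎

### 4.4 Proof of Lemma 5. From a Derivation to a Solution

We prove $(3\Rightarrow1)$. Fix a derivation that closes $\{\mathtt{Init}(c)\}$. Its result $\mathbb M$ is a model of $\mathcal T_S$.

**The last fine.** A *fine* is an application of (7), or an application of (T3) with $z=r$. A fine creates a null $u$ with $\mathtt{Init}(u)\in\mathbb M$. Let $u$ be the null of the last fine, or $c$ if there is no fine.

By Observation 2(1), $u$ occurs only in facts $\mathtt{Fee}(\cdot,\cdot,u)$, $\mathtt{Init}(u)$ and $\mathtt{Link}(u,\cdot)$. The model $\mathbb M$ must contain a fact of the last kind. So (1) was applied to $\mathtt{Init}(u)$, and this happened after all fines.

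Call the $\mathtt{Row}_0$ fact produced by this application *clean*. Further, if $\mathtt{Row}_\iota(\bar s)$ is clean and an application of (4) produces $\mathtt{Fork}(\bar s,r_1,r_2)$, call $\mathtt{Row}_1(r,r_1,\mathbf0,\mathbf1)$ and $\mathtt{Row}_2(r,r_2,\mathbf0,\mathbf1)$ clean as well. All clean facts are in $\mathbb M$, by (5). In each of them $\mathbf0\ne\mathbf1$, and the second term is a null created after all fines.

**Reading a row.** Let $\mathtt{Row}_\iota(\bar s)$ be clean. By (7), $\mathtt{Flood}(\bar s)\in\mathbb M$. Follow parents from this fact. By Observation 2(1) we see only facts containing $r$, until we reach the output of the application that created $r$. A $\mathtt{Link}$ fact has no children. If $r$ was created in a $\mathtt{Fork}$ fact, the only child of that fact containing $r$ is $\mathtt{Row}_\iota(\bar s)$. In either case, we have a parent–child chain from $\mathtt{Row}_\iota(\bar s)$ to $\mathtt{Flood}(\bar s)$. All its facts contain $r$, and none of its steps is a fine.

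Now follow this chain forward. It cannot enter a $\mathtt{No}$ fact, which has no children, or a $\mathtt{Fee}$ fact, whose child would not contain $r$. It does not use (7). So it runs through (A1)–(A5) to some $\mathtt{End}_t(\bar s)$, and then uses (3) or (4). Since $\mathbf0\ne\mathbf1$, it visits the columns $0,\dots,W-1$ in order. The tiles it chooses form a row $w$ with $w_0\in L_\iota$. We call $w$ the *row of* this clean fact.

In each test the chain uses (T2), since leaving $Y(\bar v,r)$ by (T3) would be a fine. That trigger of (T2) was pending, although (T1) had already produced $Y(\bar v,r)$. Therefore:

$(*)$ *When the chain passes a test, its $\Phi$ has no match with $z=r$.*

**Building the tree.** The root is the clean $\mathtt{Row}_0$ fact, and each node is labeled by its row. If the chain of a node uses (3), then its row ends in $F$ and the node is a leaf. Otherwise the chain uses (4), and the two resulting clean facts are the node's children. Their second terms were created later than that of the node, so the tree is finite.

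Let $w$ be the row of an inner node with second term $r$, and let $w'$ be the row of its $\iota$-th child. If $(w_j,w'_j)\notin V_\iota$, then the chain of the node produced $\mathtt{No}_{\iota,w'_j}(r,j)$ before it used (4). The chain of the child tests this very fact later, contradicting $(*)$. So the tree is a solution. ∎

### 4.5 From the First Main Lemma to the Lower Bounds

Lemma 5 gives all the hardness claims of Theorem 3.

For Theorem 4(2), let $W=2^n$. The tiles are the triples $(b,e,i)\in\{0,1\}^3$ in which $i=1$ implies $b=0$. Here $b$ is a bit, $e$ is an incoming carry, and $i$ marks the initial row. The constraints are:

- $L$ requires $e=1$, $R=\Theta$, $F$ requires $b=e=1$, and $t_{\rm in}=(0,1,1)$;
- $H$ requires $i'=i$ and $e'=b\wedge e$;
- $V_1$ and $V_2$ both require $b'=b\oplus e$.

Rows are then $W$-bit numbers. The root is $0$, a successor adds one modulo $2^W$, and leaves are $2^W-1$. So solutions exist, and each has at least $2^{2^W}-1$ nodes.

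Let $\mathcal L_n=\mathcal T_S$. In the tree of Section 4.4, distinct nodes have distinct second terms, and so they use distinct applications of (A1). Together with the application of (1), this gives at least $2^{2^W}$ steps.

The hardness comes only from the order of execution, because every instance has a finite universal model under $\mathcal T_S$, whatever $S$ is. Indeed, Step 1 did not use the solution. After it, add for each pending $\mathtt{Init}(x)$ all facts over four new terms $\bar s$, and $\mathtt{Link}(x,r)$. These facts are entailed by (1), (7) and flooding, and the result is a model.

## 5 How Many Facts Does a Counterexample Need?

Let $\mathcal T$ have size $\|\mathcal T\|$, at most $h$ atoms per head, and arity at most $a$. Put
$$N=\|\mathcal T\|\cdot2^h(a+1)^{ah}.$$
This is exponential in $\|\mathcal T\|$, and polynomial if $h$ and $a$ are fixed.

**Lemma 6 (Second Main Lemma).** *If all instances with at most $3N^5$ facts are closable, then $\mathcal T\in\mathrm{CT}_{\forall\exists}$.*

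Before proving it, we show that an exponential bound is unavoidable.

### 5.1 Proof of Theorem 4(1)

We use the $n$-bit counters of Section 4.2 to scale up Example 1. The set $\mathcal E_n$ consists of the flooding rules for its predicates and:

$$
\begin{aligned}
Y(\bar s,z,j)\to X(\bar s,\min),\quad X(\bar s,j)&\to X(\bar s,\min),\quad X(\bar s,j)\to X(\bar s,j+1) &&(\mathrm E1)\\
X(\bar s,j)&\to\exists z\;Y(\bar s,z,\min)\wedge B(p,j) &&(\mathrm E2)\\
Y(\bar s,z,j)&\to Y(\bar s,z,j+1)\wedge B(r,j) &&(\mathrm E3)\\
Y(\bar s,z,\max)&\to\exists u\;Z(\bar s,z,u)\wedge B(r,\max) &&(\mathrm E4)\\
Z(\bar s,r,u)&\to Y(r,u,\mathbf0,\mathbf1,u,\min) &&(\mathrm E5)\\
Z(\bar s,z,u)\to\mathtt{Flood}(\bar s),\quad X(p,r,\mathbf0,\mathbf0,j)&\to\mathtt{Flood}(p,r,\mathbf0,\mathbf0) &&(\mathrm E6)
\end{aligned}
$$

**An instance with $2^n+1$ facts is not closable.** Take four distinct constants $\bar s$, the fact $Y(\bar s,r,\min)$, and the facts $B(p,j)$ for all $j\in\{\mathbf0,\mathbf1\}^n$. Suppose some derivation closes this instance.

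Call a fact $Y(\bar s,r,\min)$ a *trap* if $\mathbf0\ne\mathbf1$, all $2^n$ facts $B(p,j)$ are present when it appears, and it is an ancestor of every $\mathtt{Flood}$ fact containing $r$. The initial $Y$-fact is a trap, by Observation 2(1).

A trap entails $\mathtt{Flood}(\bar s)$, so a parent–child chain leads from it to this fact. The facts $X(\bar s,j)$ with $j\in\{\mathbf0,\mathbf1\}^n$ have only children of the same form, since (E2) is blocked and (E6) does not apply. So the chain follows (E3) from $\min$ to $\max$ and then uses (E4). This produces all the facts $B(r,j)$, and a fact $Z(\bar s,r,u)$ with a fresh $u$.

By (E5), the fact $Y(r,u,\mathbf0,\mathbf1,u,\min)$ appears later. It is the only child of $Z(\bar s,r,u)$ containing $u$, so it is again a trap. Hence there is no last trap, which is impossible in a finite derivation.

**Every $\mathbb I$ with at most $2^n$ facts is closable.** First apply (E5) to the facts of $\mathbb I$. Call $\bar s$ a *task* if some $X$- or $Y$-fact now begins with it. Each fact of $\mathbb I$ accounts for at most one task or one $B$-fact, and not for both.

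For each task in turn, use (E1) to produce $X(\bar s,j)$ for all $j\in\{\mathbf0,\mathbf1\}^n$. If $\mathbf0\ne\mathbf1$, apply (E2) to one of these facts. Some such trigger is pending, because each earlier task added at most one $B$-fact, and so fewer than $2^n$ of them exist.

When all tasks have been treated, run (E3) and (E4) from each $Y$-fact just produced by (E2). The trigger of (E4) is pending because $z$ is a new null. For the same reason, (E5) does not apply to its output.

Now exhaust (E6) and the flooding rules. Then every $X$-, $Y$- and $Z$-fact begins with a flooded tuple, and no trigger of (E5) is pending. These two properties persist however we continue, because (E4) with $z=r$ is blocked.

From now on, only (E2) and (E4) create nulls. All $X$-facts are over the terms of $\mathbb I$, so (E2) is applied finitely often. The nulls of (E4) never leave their $Z$-facts. So every continuation stops. ∎

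### 5.2 Types

A *pattern* is a pair $(Q,f)$, where $Q$ is a subset of a rule head and $f$ is a partial map from the variables of $Q$ to argument positions. An instance $\mathbb J$ *satisfies it at* a fact $\alpha$ if some homomorphism $Q\to\mathbb J$ sends each $x\in\operatorname{dom}f$ to the term of $\alpha$ at position $f(x)$. The *type* $\mathit{tp}(\mathbb J,\alpha)$ is the set of these patterns. There are at most $N$ patterns, and at most $N$ facts up to renaming of terms.

For a set $\tau$ of patterns over the positions of $\alpha$, the instance $\mathbb D(\tau,\alpha)$ contains a copy of $Q$ for each $(Q,f)\in\tau$. In this copy, the variables of $\operatorname{dom}f$ become the corresponding terms of $\alpha$, and the others become private nulls. If $\tau=\mathit{tp}(\mathbb J,\alpha)$, then $\mathbb D(\tau,\alpha)$ maps to $\mathbb J$ fixing the terms of $\alpha$, and so its type at $\alpha$ is again $\tau$.

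**Lemma 7 (Replacement).** *Suppose that $\mathbb J$ and $\mathbb E$ share only terms of $\alpha$, and that $\mathit{tp}(\mathbb J,\alpha)\subseteq\mathit{tp}(\mathbb J',\alpha)$. Let $Q$ be a subset of a rule head. Every homomorphism $g:Q\to\mathbb E\cup\mathbb J$ can be turned into one to $\mathbb E\cup\mathbb J'$, changing only values that are terms of $\mathbb J$ outside $\alpha$.*

*Proof.* Let $Q'$ consist of the atoms that $g$ does not map into $\mathbb E$. Let $f$ record a suitable position for each variable of $Q'$ that $g$ sends to a term of $\alpha$. The other variables of $Q'$ are sent outside $\mathbb E$, so they do not occur in $Q\setminus Q'$. Redefine $g$ on them, using $(Q',f)\in\mathit{tp}(\mathbb J',\alpha)$. ∎

### 5.3 Proof of Lemma 6

Let $\mathit{ch}_0(\alpha)=\{\alpha\}$. Let $\mathit{ch}_{d+1}(\alpha)$ consist of $\alpha$ and the sets $\mathit{ch}_d(\beta)$, for all $\beta$ in the outputs of all triggers on $\alpha$, with fresh nulls everywhere. The limit is the oblivious chase $\mathit{ch}(\alpha)$. We extend this notation to instances by taking unions.

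The types $\mathit{tp}(\mathit{ch}_d(\alpha),\alpha)$ grow with $d$. By Lemma 7, if none of them grows at some step, then none grows at the next one. So they are all stable from $d=N^2$ on. Fix this $d$, and an instance $\mathbb I$ that we want to close. For $\alpha\in\mathbb I$ put
$$\tau_\alpha=\mathit{tp}(\mathit{ch}(\mathbb I),\alpha)=\mathit{tp}(\mathit{ch}_d(\mathbb I),\alpha),$$
where the equality is again by Lemma 7.

**Realizing the types cheaply.** Run $d$ rounds from $\mathbb I$. In a round, go through the triggers on the facts present at its start, and apply each one that is still pending. Then $\mathit{ch}_d(\mathbb I)$ maps to the result, fixing the terms of $\mathbb I$.

Let $\mathbb K_\alpha$ consist of $\alpha\in\mathbb I$ and the outputs of the applications descending from it. At most $hN$ of its facts witness $\mathit{tp}(\mathbb K_\alpha,\alpha)$, and each is reached from $\alpha$ by at most $d$ applications. Keep only these applications, and shrink $\mathbb K_\alpha$ accordingly.

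By Observation 2(2), the instance $\mathbb J=\bigcup_\alpha\mathbb K_\alpha$ is still derivable from $\mathbb I$. By Lemma 7, $\tau_\alpha\subseteq\mathit{tp}(\mathbb J,\alpha)$ for all $\alpha\in\mathbb I$. It suffices to close $\mathbb J$.

**Closing one part.** Let $\mathbb D_\alpha=\mathbb D(\tau_\alpha,\alpha)$. The instance $\mathbb K_\alpha\cup\mathbb D_\alpha$ has at most $1+h^2Nd+hN\le3N^5$ facts, so some derivation closes it. Call an application of this derivation *inner* if it descends from a fact of $\mathbb K_\alpha$. The inner applications extend $\mathbb K_\alpha$ to some $\mathbb K'_\alpha$, and the others extend $\mathbb D_\alpha$ to some $\mathbb D'_\alpha$. These two instances share only terms of $\alpha$.

The instance $\mathbb D_\alpha$ maps to the model $\mathit{ch}(\mathbb I)$ fixing the terms of $\alpha$, and hence so does $\mathbb D'_\alpha$. Thus $\mathit{tp}(\mathbb D'_\alpha,\alpha)\subseteq\tau_\alpha\subseteq\mathit{tp}(\mathbb J,\alpha)$. By Lemma 7, every trigger on a fact of $\mathbb K'_\alpha$ is blocked in $\mathbb K'_\alpha\cup\mathbb J$.

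**Putting the parts together.** Starting from $\mathbb J$, perform the inner applications for one $\alpha$ after another. By the previous paragraph, nothing is pending at the end. It remains to check that each trigger is pending when we apply it.

During the turn of $\alpha$, the current instance is $\mathbb K\cup\mathbb E$. Here $\mathbb K$ is the part of $\mathbb K'_\alpha$ built so far, and $\mathbb E$ is the union of the other parts. They share only terms of $\alpha$. All of $\mathbb E$ was derived from $\mathbb I$, so it maps to $\mathit{ch}(\mathbb I)$ fixing the terms of $\mathbb I$, and $\mathit{tp}(\mathbb E,\alpha)\subseteq\tau_\alpha$.

If the next trigger were blocked in $\mathbb K\cup\mathbb E$, then by Lemma 7 it would be blocked in $\mathbb K\cup\mathbb D_\alpha$. But it was originally pending in a superset of that instance. ∎

## 6 Deciding Closability

**Lemma 8 (Third Main Lemma).** *Closability of $\mathbb I$ is decidable in time $2^{\mathrm{poly}(N,|\mathbb I|)}$. A closable $\mathbb I$ can be closed in $|\mathbb I|\cdot2^{2^{\mathrm{poly}(N)}}$ steps.*

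Let us first see why this completes the proofs of both theorems. Up to renaming, there are $2^{\mathrm{poly}(N)}$ instances with at most $3N^5$ facts. So Lemmas 6 and 8 decide $\mathrm{CT}_{\forall\exists}$ in time $2^{\mathrm{poly}(N)}$. This is doubly exponential in general, and exponential for fixed $h$ and $a$. The same two lemmas give the last part of Theorem 4.

### 6.1 Traces and Schedules

The descendants of a fact interact with the rest of a derivation only through types. We record the order in which these types change.

**Definition 9.** A *local derivation* from $\alpha$ is a finite sequence of pairs $(\mathbb K,\tau)$, where $\tau$ is a set of patterns and initially $\mathbb K=\{\alpha\}$. A step either enlarges $\tau$, or adds to $\mathbb K$ the output of a trigger that is on a fact of $\mathbb K$ and is not blocked in $\mathbb K\cup\mathbb D(\tau,\alpha)$. At the end, no such trigger may be left.

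Its *trace* is the sequence of pairs $(\tau,\mathit{tp}(\mathbb K,\alpha))$, with consecutive repetitions removed. Such a trace is called *realizable* at $\alpha$.

Both components only grow, so a trace has at most $2N+1$ entries. Hence there are $2^{\mathrm{poly}(N)}$ traces.

**Definition 10.** Let $\beta_1,\dots,\beta_k$ list the facts in the outputs of all triggers on $\alpha$, so that $k\le N$. A *state* is a tuple $(\tau,\sigma_1,\dots,\sigma_k)$ of sets of patterns, where some $\sigma_i$ may be undefined. It represents the instance
$$\mathbb S=\mathbb D(\tau,\alpha)\cup\{\alpha\}\cup\bigcup_{\sigma_i\text{ defined}}\mathbb D(\sigma_i,\beta_i).$$
A *schedule* for $\alpha$ is a sequence of states that starts with all $\sigma_i$ undefined, and ends with all triggers on $\alpha$ blocked in $\mathbb S$. Each step does one of the following:

- it strictly enlarges $\tau$;
- it strictly enlarges one defined $\sigma_i$;
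- it picks a trigger on $\alpha$ not blocked in $\mathbb S$, and sets $\sigma_i=\mathit{tp}(\{\beta_i\},\beta_i)$ for the facts $\beta_i$ of its output.

After removing consecutive repetitions, a schedule *induces* the following traces. The trace for $\alpha$ pairs $\tau$ with the type at $\alpha$ of the union above without its part $\mathbb D(\tau,\alpha)$. If $\sigma_i$ becomes defined, then from that moment on the trace for $\beta_i$ pairs the type at $\beta_i$ of the union without its part $\mathbb D(\sigma_i,\beta_i)$ with $\sigma_i$.

We consider facts up to renaming of terms. Let $\mathcal R_0=\emptyset$. Let $\mathcal R_{e+1}$ contain $(\alpha,\theta)$ if some schedule for $\alpha$ induces the trace $\theta$ for $\alpha$, and each trace $\theta_i$ that it induces for a fact $\beta_i$ satisfies $(\beta_i,\theta_i)\in\mathcal R_e$.

**Lemma 11.** *A trace $\theta$ is realizable at $\alpha$ iff $(\alpha,\theta)\in\mathcal R_e$ for some $e$. In that case, at most $(2N)^e$ applications suffice to realize it.*

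*Proof.* ($\Rightarrow$) We use induction on the number of applications in a local derivation. Each application is on $\alpha$ or descends from a child $\beta_i$ of $\alpha$. If a child is listed several times, we use an index under which it was first produced. Let $\mathbb K_i$ consist of $\beta_i$ and the outputs of the applications assigned to $i$ so far. It shares only terms of $\beta_i$ with the other parts.

Record $\tau$ and the types $\sigma_i=\mathit{tp}(\mathbb K_i,\beta_i)$ whenever one of them changes or becomes defined. By Lemma 7, exchanging $\mathbb K_i$ with $\mathbb D(\sigma_i,\beta_i)$ affects neither blocking on the other parts nor types at $\alpha$ and at the other $\beta_j$. So the record is a schedule inducing $\theta$.

By Lemma 7 again, the union of all parts other than $\mathbb K_i$ can be exchanged with the instance $\mathbb D$ of its type at $\beta_i$. So the applications assigned to $i$ form a local derivation from $\beta_i$ with the induced trace. It has fewer applications, and the induction hypothesis applies.

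($\Leftarrow$) We use induction on $e$. Take a schedule, and local derivations with disjoint nulls that realize the induced traces of the $\beta_i$. We interleave them by following the schedule, making its steps on $\tau$ and on $\alpha$ as they come.

Keep each started local derivation at the last position that corresponds to the current entry of its trace. When a step of the schedule changes this entry, let that derivation make its next step. Then, and also when it is started, let it make all the following steps that leave the entry unchanged. Those steps do not change its type, so by Lemma 7 they affect no other trace.

Whenever the $i$-th derivation applies a trigger, its set of patterns is exactly the type at $\beta_i$ of the other parts. By Lemma 7, the trigger is not blocked in the whole instance. For the same reason, all triggers are blocked at the end. So we have a local derivation with trace $\theta$.

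If $\ell_e$ bounds the number of applications needed for $\mathcal R_e$, we can take $\ell_0=0$ and $\ell_{e+1}=N(1+\ell_e)$. Hence $\ell_e\le(2N)^e$. ∎

### 6.2 Proof of Lemma 8

A schedule has $\mathrm{poly}(N)$ steps. So all schedules can be enumerated and checked in time $2^{\mathrm{poly}(N)}$. The increasing sequence $\mathcal R_e$ is stable after $2^{\mathrm{poly}(N)}$ iterations, and so we can compute all realizable traces in time $2^{\mathrm{poly}(N)}$.

For $\mathbb I=\{\beta_1,\dots,\beta_k\}$, define schedules in the same way, but without $\alpha$ and $\tau$, and starting with $\sigma_i=\mathit{tp}(\{\beta_i\},\beta_i)$ for all $i$. The splitting and the interleaving from the proof of Lemma 11 apply unchanged. They show that $\mathbb I$ is closable iff some such schedule induces only realizable traces.

There are $2^{\mathrm{poly}(N,k)}$ such schedules, which gives the time bound. The bound on the number of steps follows from Lemma 11. ∎

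## 7 Conclusions and Future Work

With two head atoms, linear rules can make the search for a terminating order as hard as alternating exponential space. One-fact witnesses, which work for $\mathrm{CT}_{\forall\forall}$ and for the single-head case, are not available here.

Two questions remain. First, our fines rely on the repeated body variable in rule (2). We have not determined the complexity when bodies have no repeated variables, or when the arity is below six. Second, the rule sets $\mathcal T_S$ always have finite universal models. So our reduction gives no lower bound for termination of the core chase of multi-head linear rules, and a different idea is needed there.

## A Proof of Lemma 5 for Arity Six

Let $W=2^n$ with $n\ge1$. We keep the flooding rules and (1)–(7), and replace (A1)–(A5). A cell is now a null, and its column number is stored in $n$ facts.

$$
\begin{aligned}
\mathtt{Row}_\iota(\bar s)&\to\exists x\;\mathtt{Cur}^0_{\iota,t}(\bar s,x)\wedge\mathtt{First}(x)\wedge\mathtt{Next}(x,r)\wedge\mathtt{Prev}(r,p) &&(\mathrm B1)\\
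\mathtt{Cur}^{i-1}_{\iota,t}(\bar s,x)&\to\mathtt{Cur}^{i}_{\iota,t}(\bar s,x)\wedge\mathtt{Bit}_i(x,b)\wedge\mathtt{Tile}_t(r,x) &&(\mathrm B2)\\
\mathtt{Cur}^{n}_{\iota,t}(\bar s,x)&\to\exists y\;\mathtt{Cur}^0_{\iota,t'}(\bar s,y)\wedge\mathtt{Next}(x,y)\wedge\mathtt{Next}(y,r) &&(\mathrm B3)\\
\mathtt{Cur}^{n}_{\iota,t}(\bar s,x)&\to\mathtt{Check}_{\iota,t}(\bar s)\wedge\mathtt{Last}(x) &&(\mathrm B4)
\end{aligned}
$$

Here $t\in L_\iota$ in (B1), $1\le i\le n$ and $b\in\{\mathbf0,\mathbf1\}$ in (B2), $(t,t')\in H$ in (B3), and $t\in R$ in (B4).

A sequence of tests, with new intermediate control predicates, leads from $\mathtt{Check}_{\iota,t}(\bar s)$ to $\mathtt{End}_t(\bar s)$. It has one test for each of the following conjunctions $\Phi$, for all tiles $t_1,t_2$ and all $i$.

1. $\mathtt{Tile}_{t_1}(z,x)\wedge\mathtt{First}(x)\wedge\mathtt{Bit}_i(x,\mathbf1)$.
2. $\mathtt{Tile}_{t_1}(z,x)\wedge\mathtt{Last}(x)\wedge\mathtt{Bit}_i(x,\mathbf0)$.
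3. $\mathtt{Tile}_{t_1}(z,x)\wedge\mathtt{Tile}_{t_2}(z,y)\wedge\mathtt{Next}(x,y)$, together with one of $O(n^2)$ conjunctions of $\mathtt{Bit}$ atoms. These cover the ways in which the number of $y$ can differ from the number of $x$ plus one:
   - all bits of $x$ are $\mathbf1$;
   - all bits of $x$ less significant than bit $i$ are $\mathbf1$, and $x,y$ agree on bit $i$;
   - some bit of $x$ less significant than bit $i$ is $\mathbf0$, and $x,y$ differ on bit $i$.
4. If $\iota\ne0$ and $(t_1,t_2)\notin V_\iota$:
$$\mathtt{Prev}(z,p')\wedge\mathtt{Tile}_{t_1}(p',x)\wedge\mathtt{Tile}_{t_2}(z,y)\wedge\bigwedge_{i=1}^n\big(\mathtt{Bit}_i(x,b_i)\wedge\mathtt{Bit}_i(y,b_i)\big).$$

The rule set has polynomial size and arity six. We recheck the parts of Sections 4.3 and 4.4 that used (A1)–(A5).

**Step 1.** The new rules also keep $\bar s$ unchanged, so we only need to see that the second phase stops. When $\bar s$ is flooded, (B1) is blocked. Rule (B3) is then blocked, with $y=r$, on every cell $x$ for which $\mathtt{Next}(x,r)$ holds. This includes every cell that (B3) creates. So finitely many cells appear, and the argument for the tests is unchanged.

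**Step 2.** At each node we create $2^n$ cells with the correct numbers and tiles, and then pass the tests. The trigger of (B1) is pending because no $\mathtt{Cur}$ fact begins with $\bar s$ yet. The trigger of (B3) is pending because the only $\mathtt{Next}$-successor of $x$ is $r$, and no $\mathtt{Cur}$ fact ends with $r$.

A match blocking (T2) must have $z=r$, since $Y(\bar s,r)$ is the only candidate for its $Y$-atom. In the copies of $\Phi$ left by earlier tests, the first argument of every fact is a null created by that test. So a match with $z=r$ sends $p'$ to $p$, and sends $x,y$ to genuine cells of these two rows. It then uses only facts produced by (B1)–(B4). These facts contain none of the four errors, so (T2) is pending.

After flooding, we also exhaust (B2) and (B4), which create no nulls. On all new $\mathtt{Cur}$ facts, (B3) and (7) are blocked. The predicates occurring in the conjunctions $\Phi$ match no body. So again no new fact carries a pending trigger.

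**Reading a row.** The chain of a clean fact now creates a sequence of cells, gives each a tile and a number, and then passes all the tests. By $(*)$, errors 1–3 do not occur. So the numbers are $0,\dots,2^n-1$ in this order, and the tiles form a row beginning in $L_\iota$.

For the $\iota$-th child of a node, the facts produced by the chain of that node are already present during the child's tests. By $(*)$, error 4 does not occur, so the row of the child is an $\iota$-successor. The tree of Section 4.4 is therefore a solution. ∎
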